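# Learning the Value of Group Labels via Nested Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group labels help in estimating regression coefficients when they are right, and can hurt when they are wrong. We ask whether one estimator can collect whatever the labels are worth, for every coefficient vector and every labelling. Our benchmark is the best rule that uses the labels but ignores the names of groups and covariates. It is at least as good as every tuning of the nested spike and slab estimator and every label-invariant estimator. For $p$ orthonormal covariates with standardized coefficients bounded by $M$, we show that the minimax regret is $o(p)$ for all labellings if and only if $M=o(\log p)$. We also find the regret under the worst labelling, with the exact constant in the exponent. It is $p\exp\{-(1+o(1))\sqrt{2\log p\log\log p}\}$ for fixed $M$, and $p\exp\{-(1+o(1))(9\pi^2\log p/8)^{1/3}\}$ at the variable selection scale $M=\sqrt{2\log p}$. These rates come from a sharp transition in the group size, above which groups can no longer borrow much strength from each other. The main tool is an asymptotically exact formula for the metric entropy of normal mixtures on a growing interval.

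## 1 Introduction

Consider the regression model
$$
y_i=\sum_{k=1}^m\sum_{j\in G_k}x_{ij}\beta_j+\epsilon_i, \tag{1.1}
$$
where the *labelling* $G=\{G_1,\dots,G_m\}$ is a partition of $\{1,\dots,p\}$. Yen and Yen [23] proposed the nested spike and slab prior for this model. The prior first decides whether a group is active, and then draws the coefficients of an active group from a spike and slab law. They called the resulting posterior mode the gvsnss estimator.

Their study pays unusual attention to the possibility that the labels are wrong. In simulations they moved covariates to other groups at random, and the lasso then overtook the group-based methods in $l_2$ error. They also gave tuning conditions for a *label-invariance property*, under which the estimate asymptotically does not depend on $G$.

A label-invariant estimator is safe from wrong labels, but it gains nothing from right ones. This suggests a stronger requirement. Can a single estimator do as well, at every $\beta$ and $G$, as the way of using the labels that is best for that $\beta$ and $G$? If so, how large is its excess risk?

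We answer both questions for orthonormal designs with $\|\beta\|_\infty\le M$. The excess risk per coefficient can be made to vanish for all labellings exactly when $M=o(\log p)$. Under the worst labelling it is $e^{-(1+o(1))\ell_*}$, where
$$
\ell_*=\sqrt{2\log p\,\log\Big(\frac{\log p}{M^4}\Big)}\qquad\text{or}\qquad \ell_*=\Big(\frac{3\pi\log p}{2M}\Big)^{2/3},
$$
according to whether $M$ is well below or well above $(\log p)^{1/4}$. Assumption 1 gives the precise ranges. The hardest groups have size about $e^{\ell_*}$. By comparison, the best label-invariant rule can be matched with an excess risk per coefficient of $(\log p)^{O(1)}/p$.

Section 2 fixes notation. Section 3 defines the benchmark and the estimator, and reviews related work. Section 4 states the results, and Section 5 discusses their limits. The theorems are proved in the appendices.

## 2 Notation

We write $q_k=|G_k|$ and $L=\log p$. The norm $\|\cdot\|$ is Euclidean, and $\delta_t$ is the point mass at $t$. In any dimension, $\varphi_s$ is the density of Normal$(0,sI)$ and $\varphi=\varphi_1$. For $\theta\in\mathbb R^q$ we define
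$$
f_\theta(x)=\frac1{q!}\sum_\sigma\varphi(x-\sigma\theta),
$$
where $\sigma$ runs over the permutations of the coordinates. For densities $f,g$ we put $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, $\chi^2(f\|g)=\int f^2/g-1$ and $\mathrm{KL}(f\|g)=\int f\log(f/g)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3 Nested priors and equivariant rules

### 3.1 Model

Assume that the errors in (1.1) are independent standard normal variables and that $X^TX=I$. Then $z=X^Ty\sim\text{Normal}(\beta,I_p)$ is sufficient. The labelling is fixed, and we assume no relation between it and $\beta$.

Let $\Gamma_G$ be the group of permutations of $\{1,\dots,p\}$ that map every $G_k$ onto some $G_l$. A rule $\psi$ is *$G$-equivariant* if $\psi(\sigma z)=\sigma\psi(z)$ for all $\sigma\in\Gamma_G$. The gvsnss estimator, the lasso, and the group lasso and sparse group lasso with weights depending on group size are $G$-equivariant for all values of their tuning parameters. Define the oracle risk and the minimax regret by
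$$
r_G(\beta)=\inf_{\psi\ G\text{-equivariant}}\mathbb E_\beta\|\psi(z)-\beta\|^2,\qquad
\mathcal R(G,M)=\inf_{\widehat\beta}\sup_{\|\beta\|_\infty\le M}\Big\{\mathbb E_\beta\|\widehat\beta-\beta\|^2-r_G(\beta)\Big\}.
$$
The oracle may choose a different rule for each $\beta$. Let $G^0$ be the labelling with a single group. The $G^0$-equivariant rules are the label-invariant rules that treat all covariates alike, and $r_G\le r_{G^0}$ for every $G$.

There is also a Bayesian version of the question. A *nested prior* specifies, for each size $q$, a distribution $\Pi_q$ over laws on $[-M,M]$. Each group independently draws a law $F\sim\Pi_{q_k}$ and then draws its coefficients i.i.d. from $F$. Apart from truncation of the slab, the prior used in [23] is the case in which $\Pi_q$ has two atoms, $\delta_0$ and $(1-\omega)\delta_0+\omega g$. Our class lets the inclusion probability $\omega$ and the slab $g$ vary between groups. Define
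$$
\mathcal B(G,M)=\inf_{\widehat\beta}\sup_{\Pi}\Big\{\mathbb E_\Pi\|\widehat\beta-\beta\|^2-\mathbb E_\Pi\|\mathbb E_\Pi(\beta\mid z)-\beta\|^2\Big\}.
$$
The Bayes rule of a nested prior is $G$-equivariant, so $\mathcal B(G,M)\le\mathcal R(G,M)$.

We use two elementary facts. Let $P_\beta$ be the uniform distribution on the orbit $\Gamma_G\beta$. An equivariant rule $\psi$ has constant risk on the orbit, and the posterior mean under $P_\beta$ is equivariant. Hence, with $\theta\sim P_\beta$ and $z\sim\text{Normal}(\theta,I)$,
$$
\mathbb E_\beta\|\psi-\beta\|^2-r_G(\beta)=\mathbb E\|\psi(z)-\mathbb E(\theta\mid z)\|^2. \tag{3.1}
$$
Next, divide the groups into batches $G^{(i)}$. The product of the groups $\Gamma_{G^{(i)}}$ is a subgroup of $\Gamma_G$, and its orbit priors are products. So $r_G$ is at least the sum of the oracle risks of the batches, and
$$
\mathcal R(G,M)\le\sum_i\mathcal R(G^{(i)},M). \tag{3.2}
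$$

### 3.2 Parameter estimation

Consider a batch of $m$ groups of common size $q$, with data $z_1,\dots,z_m\in\mathbb R^q$. Given a finite set $\mathcal N$ of exchangeable laws on $[-M,M]^q$, we fit the law of a whole group by maximum likelihood and report its posterior mean:
$$
\widehat\nu=\arg\max_{\nu\in\mathcal N}\prod_{k=1}^m(\nu*\varphi)(z_k),\qquad
\widehat\beta_{G_k}=z_k+\nabla\log(\widehat\nu*\varphi)(z_k). \tag{3.3}
$$
Ties are broken in a fixed order, so the rule is equivariant. Small groups are batched by size. Each large group is treated on its own, as a batch of singletons; this is legitimate because one group of size $q$ and $q$ singletons have the same symmetries. The sets $\mathcal N$ are constructed in Appendix B.

### 3.3 Connection with other approaches

Minimax rates for sparse group regression [2, 24] describe the worst vector in a sparsity class. Our benchmark is specific to each vector.

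For $G^0$ the benchmark is the permutation-invariant oracle of Hannan and Robbins [10]. For bounded means its regret is polylogarithmic in $p$; see Jiang and Zhang [12], Greenshtein and Ritov [6], Polyanskiy and Wu [17], and the recent work [8, 11, 14]. One may regard a group as a single multivariate observation and apply the bounds of Saha and Guntuboyina [20]. Those bounds contain a power of $\log m$ that grows linearly with $q$, so they are uninformative once $q$ is of order $\log m$. The transition found here lies beyond every power of $\log m$.

Hierarchies with group-specific laws are familiar from the nested Dirichlet process [19]. Consistent estimation from groups of fixed size is studied in [18], and Wu, Weinstein and Blei [22] develop empirical Bayes methods for general symmetries. We know of no earlier determination of the regret as the group size varies.

Entropy bounds for normal mixtures are usually obtained by moment matching [5], and the change of regime in Theorem 4.1 below also occurs in approximation by finite mixtures [15]. Sharp entropy formulas for entire functions in the uniform norm go back to [13]. The new difficulty in $\chi^2$ or Hellinger distance is that the density in the denominator may have deep gaps. We handle it by following volumes along the heat flow, in the manner of the trace method of Constantin and Foias [3]. Other borrowed devices are credited where they are used.

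## 4 Asymptotic analysis

Throughout, $M\ge1$, and $M$ may vary with the other parameters.

### 4.1 Number of distinguishable slabs

Let $\mathcal E(\ell,M)$ be the logarithm of the smallest number of laws $\nu$ on $[-M,M]$ such that every law $F$ on $[-M,M]$ satisfies $\chi^2(F*\varphi\|\nu*\varphi)\le e^{-\ell}$ for one of them. Roughly, $e^{\mathcal E(\ell,M)}$ counts the laws that a group of size $e^\ell$ can tell apart.

**Theorem 4.1.** *Let $\ell\to\infty$ with $\log M=o(\ell)$. Then $\mathcal E(\ell,M)=(1+o(1))\Lambda(\ell,M)$, where*
$$
\Lambda(\ell,M)=\begin{cases}\dfrac{\ell^2}{4\log(\ell/M^2)}&\text{in case (i): } M^2/\ell\to0,\\[3mm] \dfrac{2M\ell^{3/2}}{3\pi}&\text{in case (ii): } M^2/\ell\to\infty.\end{cases}
$$
*Moreover, there are $e^{(1-o(1))\Lambda(\ell,M)}$ spike and slab laws of the form*
$$
F=\tfrac12\delta_0+\tfrac14\delta_1+\tfrac14g,\qquad g\text{ a law on }[-M,M], \tag{4.1}
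$$
*whose convolutions with $\varphi$ have pairwise Hellinger distances at least $3e^{-\ell/2}$.*

The proof is in Appendix A. Since $H^2\le\chi^2$, the same formula gives the Hellinger entropy at radius $e^{-\ell/2}$.

### 4.2 $l_2$ regret

**Assumption 1.** As $p\to\infty$, one of the following holds, and $\ell_*$ is defined accordingly.

(i) $M=o(L^{1/4})$, and $\ell_*=\{2L\log(L/M^4)\}^{1/2}$.

(ii) $M/L^{1/4}\to\infty$ and $M=o(L/(\log L)^{3/2})$, and $\ell_*=\{3\pi L/(2M)\}^{2/3}$.

For fixed $a>0$, the pair $(a\ell_*,M)$ falls in the corresponding case of Theorem 4.1. Direct substitution gives
$$
\log L=o(\ell_*),\qquad M\ell_*=o(L),\qquad \frac{\Lambda(a\ell_*,M)}{L}\to\begin{cases}a^2&\text{in case (i)},\\ a^{3/2}&\text{in case (ii)}.\end{cases} \tag{4.2}
$$
Let $m_G(a)$ be the number of groups in $G$ with more than $e^{a\ell_*}$ members.

**Theorem 4.2.** *Suppose that Assumption 1 holds, and fix $\alpha\in(0,1)$. For all large $p$ and every labelling $G$,*
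$$
c\,m_G(1+\alpha)\ \le\ \mathcal B(G,M)\ \le\ \mathcal R(G,M)\ \le\ L^{11}m_G(1-\alpha)+p^{1-\alpha/11}.
$$
*The upper bound is attained by the estimator of Section 3.2.*

The proof is in Appendix B. To interpret the result, take groups of equal size $e^{a\ell_*}$. If $a<1$, the regret per group is at most a negative power of $p$. There are then fewer distinguishable laws than groups, so laws recur and can be learned. If $a>1$, the regret per group is at least a constant, and pooling improves on separate treatment by at most a polylogarithmic factor. The oracle can then recognize each group from its data and use details that the data do not reveal.

**Corollary 4.1.** *Under Assumption 1, both $\max_G\mathcal R(G,M)$ and $\max_G\mathcal B(G,M)$ are of the form $p\,e^{-(1+o(1))\ell_*}$. In particular,*
$$
\max_G\frac{\mathcal R(G,M)}p=\begin{cases}\exp\{-(1+o(1))\sqrt{2\log p\log\log p}\}&\text{for fixed }M,\\[1mm] \exp\{-(1+o(1))(9\pi^2\log p/8)^{1/3}\}&\text{for }M=\sqrt{2\log p}.\end{cases}
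$$

*Proof of Corollary 4.1.* We have $m_G(1-\alpha)\le pe^{-(1-\alpha)\ell_*}$. By (4.2), $L^{11}=e^{o(\ell_*)}$ and $p^{-\alpha/11}=o(e^{-\ell_*})$. For the lower bound, use as many groups of size $\lfloor e^{(1+\alpha)\ell_*}\rfloor+1$ as possible. Then let $\alpha\downarrow0$. ∎

### 4.3 Consistency under all labellings

The last result needs no restriction on the growth of $M$.

**Theorem 4.3.** *As $p\to\infty$, $\max_G\mathcal R(G,M)=o(p)$ if and only if $M=o(\log p)$. For the label-invariant benchmark, $\mathcal R(G^0,M)=o(p)$ whenever $M=o(p)$.*

The proof is in Appendix C. Coefficients drawn from a fixed normal slab are $O(\sqrt{\log p})$ with high probability, so they lie in the favourable range. There a single estimator matches, up to $o(1)$ per coefficient, both the optimally tuned gvsnss estimator and the optimally tuned lasso, however many labels have been switched.

## 5 Discussion

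The value of group labels can be learned without knowing whether they are correct, provided that the coefficients are $o(\log p)$. Under Assumption 1, the cost per coefficient for the worst labelling decays more slowly than any power of $p$. Its exponent is set by the group size at which there are about as many distinguishable slabs as groups.

The results concern orthonormal designs with known $M$ and known noise level. The estimator (3.3) is not computationally efficient. The lower bound of Theorem 4.2 uses many slabs, and we do not claim it for priors with one common slab. The exponent $1-\alpha/11$ has not been optimized. We also leave open the exact worst-case exponent when $M\asymp L^{1/4}$ and when $L/(\log L)^{3/2}\lesssim M=o(L)$.

## Appendix A. Proof of Theorem 4.1

In case (i) put $b=\log(\ell/M^2)$, $K=\ell/b$ and $\kappa=1$. In case (ii) put $K=2M\sqrt\ell/\pi$ and $\kappa=2$. In both cases $K\to\infty$, $\log K=o(\ell)$ and
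$$
\Lambda=\frac{K\ell}2\int_0^1(1-x^\kappa)\,dx. \tag{A.1}
$$

**Reducing to comparable laws.** Split $[-M,M]$ into $B=\lceil2M\sqrt\ell\rceil$ equal bins. Given a law $F_0$, let $F$ be its mixture with the uniform law, the latter having weight $e^{-\ell}/8$. For every density $g$,
$$
1+\chi^2(F_0*\varphi\|g)\le(1-e^{-\ell}/8)^{-2}\{1+\chi^2(F*\varphi\|g)\}.
$$
It therefore suffices to cover, at $\chi^2$ radius $e^{-\ell}/4$, the laws that give every bin mass at least $e^{-2\ell}$. Sort these laws into cells according to the dyadic range of each bin mass. There are at most $(4\ell)^B=e^{o(\Lambda)}$ cells.

Fix a cell and a member $\rho$. Write $\rho_s=\rho*\varphi_s$ and $\|h\|_{(s)}^2=\int h^2/\rho_s$. Any $F$ in the cell can be coupled, bin by bin, with a law that is at most $2\rho$. We have $\int\varphi_s(x-t)^2/\varphi_s(x-t')\,dx=e^{(t-t')^2/s}$, and $(u,v)\mapsto u^2/v$ is convex. Hence
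$$
\|F*\varphi_{1/\ell}\|_{(1/\ell)}^2\le2e. \tag{A.2}
$$
We also claim that, for $F,F'$ in the cell,
$$
\chi^2(F*\varphi\|F'*\varphi)\le C\|(F-F')*\varphi\|_{(1)}^2+Ce^{-6\ell}. \tag{A.3}
$$
Put $d=(|x|-M)_+$. At $x$, both densities lie between $e^{-2\ell}\varphi(d+\ell^{-1/2})$ and $\varphi(d)$. So the region $d>4\sqrt\ell$ contributes at most $Ce^{-6\ell}$. For $d\le4\sqrt\ell$, compare $\rho$ with $F'$ bin by bin within distance $8\sqrt\ell$ of $x$. This gives
$$
\rho_1(x)\le2e^9(F'*\varphi)(x)+\varphi(8\sqrt\ell)\le C(F'*\varphi)(x),
$$
which proves (A.3).

**Deriving an upper bound for volumes.** Take linearly independent $F_1,\dots,F_k$ in the cell. Let $\Sigma(s)$ be the Gram matrix of the functions $F_i*\varphi_s$ in the norm $\|\cdot\|_{(s)}$. For a fixed linear combination $h_s$ of these functions, put $v=h_s/\sqrt{\rho_s}$ and $V=-\log\rho_s$. The heat equation and integration by parts give
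$$
-\frac d{ds}\|h_s\|_{(s)}^2=\int\Big\{\Big(\frac{h_s}{\rho_s}\Big)'\Big\}^2\rho_s=\int (v')^2+\Big(\frac{(V')^2}4-\frac{V''}2\Big)v^2. \tag{A.4}
$$
These steps are valid because all integrands are bounded by $\exp\{-x^2/(2s)+O(1+|x|)\}$, locally uniformly in $s$.

Let $0\le\lambda_1(s)\le\dots\le\lambda_k(s)$ be the eigenvalues of the quadratic form (A.4) relative to $\int v^2$ on this $k$-dimensional space. Then
$$
\frac d{ds}\log\det\Sigma(s)=-\sum_{i\le k}\lambda_i(s). \tag{A.5}
$$
In terms of the posterior law of $t\sim\rho$, we have $V'=\{x-\mathbb E(t\mid x)\}/s$ and $V''=1/s-\mathrm{Var}(t\mid x)/s^2$. So, whatever $\rho$ is, the potential in (A.4) is at least
$$
\frac{(|x|-M)_+^2}{4s^2}-\frac1{2s}.
$$
Use this potential and cut the line at $\pm M$ with Neumann conditions. By the min-max principle, this can only lower the eigenvalues. The middle interval has eigenvalues $(\pi j/(2M))^2-1/(2s)$ for $j\ge0$. Each half-line carries the even states of a harmonic oscillator, with eigenvalues $2j/s$ for $j\ge0$. Counting those not exceeding $\lambda_i(s)$ gives
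$$
i\le3+s\lambda_i(s)+\frac{2M}\pi\sqrt{\lambda_i(s)+\frac1{2s}}. \tag{A.6}
$$

In case (i), take $s\in[b^2e^{-b},1]$, so that $M^2/s\le K/b$. By (A.6), either $s\lambda_i(s)\ge2K$ or $i\le s\lambda_i(s)+o(K)$. The integral of $1/s$ over this range is $(1-o(1))b$.

In case (ii), take $s\in[\ell^{-1/2},1]$. Since $\ell=o(K)$, either $\lambda_i(s)\ge2\ell$ or $(i/K)^2\le\lambda_i(s)/\ell+o(1)$.

Both ranges lie in $[1/\ell,1]$. So in both cases, uniformly in $i$, $k$ and the chosen laws,
$$
\int_{1/\ell}^1\lambda_i(s)\,ds\ge\ell\big[\min\{(i/K)^\kappa,2\}-o(1)\big].
$$
Hadamard's inequality and (A.2) give $\det\Sigma(1/\ell)\le(2e)^k$. Integrating (A.5), we obtain
$$
\log\det\Sigma(1)\le-\ell\sum_{i\le k}\big[\min\{(i/K)^\kappa,2\}-o(1)\big]. \tag{A.7}
$$

**Constructing the cover.** We use a greedy basis as in [4]. Identify each $F$ in the cell with $F*\varphi$, use the norm $\|\cdot\|_{(1)}$, and set $r=ce^{-\ell/2}$ with $c$ small. Having chosen $F_1,\dots,F_{i-1}$, stop if every member is within $r$ of their span. Otherwise choose $F_i$ whose distance $d_i$ from the span exceeds half the supremum of such distances. Then $d_i>r/2$ and $\det\Sigma(1)=\prod_{i\le k} d_i^2$. After $k$ steps, (A.7) gives
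$$
-k\log2\le\sum_{i\le k}\log\frac{d_i}r\le\frac\ell2\sum_{i\le k}\big[1-\min\{(i/K)^\kappa,2\}+o(1)\big].
$$
The procedure must therefore stop at some $k=O(K)$. By (A.1), the right side is then at most $(1+o(1))\Lambda$.

The $i$th Gram–Schmidt coordinate of any member lies in $[-2d_i,2d_i]$. Divide this range into at most $6\sqrt k\,d_i/r$ intervals of length at most $r/\sqrt k$. This divides the cell into at most $e^{(1+o(1))\Lambda}$ sets of diameter at most $3r$. By (A.3), one representative from each set gives the required cover. Thus $\mathcal E\le(1+o(1))\Lambda$.

**Constructing the packing in case (i).** Let $J=\lfloor K\rfloor$ and let $U$ be the uniform law on $[-1,1]$. The orthonormal Legendre polynomials $P_0,\dots,P_J$ have coefficients, and suprema on $[-1,1]$, bounded by $C^J$. Put $W_k=\sum_{i\le J}a_{ik}P_i$, where $a_{ik}$ is the coefficient of $x^k$ in $P_i$. Then $\int x^jW_k\,dU=\mathbb I\{j=k\}$ for $0\le j,k\le J$.

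For $0\le u_k\le C^{-J}$ with $C$ large, $1+\sum_{k=1}^Ju_kW_k$ is a probability density with respect to $U$. Scale this law by $M$, use it as $g$ in (4.1), and let $f^u=F*\varphi$. For a standard normal $\epsilon$, the Hermite polynomials satisfy
$$
\mathbb E\,\mathrm{He}_k(t+\epsilon)=t^k,\qquad \mathbb E\,\mathrm{He}_k(t+\epsilon)^2=k!\sum_i\binom ki\frac{t^{2i}}{i!}\le k!\,2^ke^{t^2}.
$$
The Cauchy–Schwarz inequality gives
$$
\tfrac14M^k|u_k-u_k'|\le2\,(k!\,2^ke^{M^2})^{1/2}H(f^u,f^{u'}).
$$
A grid with spacing $24e^{-\ell/2}M^{-k}(k!\,2^ke^{M^2})^{1/2}$ in $u_k$ therefore has the required separation. Since $k!/M^{2k}\le e^{bk}$, the logarithm of its size is at least
$$
\sum_{k\le J}\frac{\ell-bk}2-O(J^2+JM^2)=(1-o(1))\Lambda.
$$

**Constructing the packing in case (ii).** Put $M_0=M-2\sqrt\ell$, $\omega_k=\pi k/(2M_0)$ and $J=\lfloor2M_0\sqrt\ell/\pi\rfloor$. For $0\le u_k\le1/J$, let $g$ have density
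$$
\frac1{4M}\Big\{1+\sum_{k=1}^Ju_k\cos\big(\omega_k(t+M_0)\big)\Big\}
$$
on $[-M,M]$, with the remaining mass placed at $M$. Define $f^u$ through (4.1) as before. On $[-M_0,M_0]$, convolution with $\varphi$ multiplies the $k$th cosine by $e^{-\omega_k^2/2}$, with a total error of $O(e^{-2\ell})$. The cosines are orthogonal there, and all the densities $f^u$ are bounded by one. Hence
$$
2H(f^u,f^{u'})\ge\|f^u-f^{u'}\|_{L^2}\ge\frac{\sqrt{M_0}}{16M}\max_k|u_k-u_k'|e^{-\omega_k^2/2}-O(\sqrt Me^{-2\ell}).
$$
A grid with spacing $100Me^{(\omega_k^2-\ell)/2}$ in $u_k$ has the required separation. The logarithm of its size is at least
$$
\sum_{k\le J}\frac{\ell-\omega_k^2}2-J\log(100MJ)=(1-o(1))\Lambda.
$$

In either case, a $\chi^2$ ball of radius $e^{-\ell}$ contains at most one point of the packing. Thus $\mathcal E\ge(1-o(1))\Lambda$. ∎

## Appendix B. Proof of Theorem 4.2

We first prove four lemmas, in which $L=\log p\ge2$ and $mq\le p$. For a batch of $m$ groups of size $q$, define
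$$
\Delta(m,q,M)=1+\inf_{\mathcal N}\Big\{\log|\mathcal N|+\sup_{\|\beta\|_\infty\le M}\min_{\nu\in\mathcal N}\mathrm{KL}\big(P_\beta*\varphi\,\big\|\,(\nu*\varphi)^{\otimes m}\big)\Big\},
$$
where $\mathcal N$ ranges over finite sets of exchangeable laws on $[-M,M]^q$. Let $D(z)$ be the KL divergence of the joint law of the blocks $z_1,\dots,z_m$ from the product of their marginal laws. If every block has density $f$, then
$$
\mathrm{KL}(\mathrm{law}(z)\|g^{\otimes m})=D(z)+m\,\mathrm{KL}(f\|g). \tag{B.1}
$$

The first lemma is an inequality of the type introduced in [12]. We need its dependence on $q$.

**Lemma B.1.** *If $f=\mu*\varphi$ and $g=\nu*\varphi$ for laws $\mu,\nu$ on $[-L,L]^q$, then*
$$
\int\|\nabla\log(g/f)\|^2f\le CqL^8\{H^2(f,g)+1/p\}.
$$

*Proof.* Fix a coordinate $j$. Let $u=\log(g/f)$ and $v=\tanh(u/2)=(g-f)/(g+f)$. Then $|\partial_ju|\le2L$, $\partial_ju=2\partial_jv+v^2\partial_ju$ and $\int v^2f\le2H^2(f,g)$. The function
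$$
\zeta\mapsto v(x+\zeta e_j)=\frac{\int e^{t^Tx+t_j\zeta-\|t\|^2/2}\,d(\nu-\mu)(t)}{\int e^{t^Tx+t_j\zeta-\|t\|^2/2}\,d(\nu+\mu)(t)}
$$
is analytic and bounded by $1/\cos1<2$ on the complex disc $|\zeta|\le1/L$. Its Taylor polynomial $T$ of degree $J=\lceil L\rceil$ approximates it to within $2^{1-J}$ on the interval $I=[-1/(2L),1/(2L)]$.

Markov's inequality for polynomials gives $|T'(0)|\le2J^2L\sup_I|T|$. The Legendre expansion gives $\sup_IT^2\le(J+1)^2L\int_IT^2$. Hence
$$
|\partial_jv(x)|^2\le CL^8\Big\{L\int_Iv(x+\zeta e_j)^2\,d\zeta+\frac1p\Big\}.
$$
For $|x_j|\le2L$ and $\zeta\in I$ we have $f(x)\le Cf(x+\zeta e_j)$, because $|\partial_j\log f(x)|\le|x_j|+L$. Integrate against $f$ over this region. Its complement has probability at most $2/p$, and there we use $|\partial_ju|\le2L$. Summing over $j$ finishes the proof. ∎

**Lemma B.2.** *Let $M\le L$ and $M'=M(1-1/L)^{-1/2}$. For a suitable $\mathcal N$, the estimator (3.3) has regret at most $CqL^8\Delta(m,q,M')$ on the batch.*

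*Proof.* Write $\Delta=\Delta(m,q,M')$. Take a set that comes within one of the infimum defining $\Delta$, and rescale its members by $M/M'$ to obtain $\mathcal N$. Let $\theta\sim P_\beta$ and
$$
z^\circ=\theta+(1-1/L)^{1/2}w',\qquad z=z^\circ+L^{-1/2}w,
$$
with independent standard normal vectors $w,w'$. Each $z_k$ has density $f=m^{-1}\sum_lf_{\beta_{G_l}}$. By (B.1) and data processing,
$$
D(z^\circ)\le\Delta,\qquad\log|\mathcal N|+m\min_{\nu\in\mathcal N}\mathrm{KL}(f\|\nu*\varphi)\le\Delta. \tag{B.2}
$$
By (3.1), it suffices to show that $\mathbb E(\theta_k\mid z)$ and $\widehat\beta_{G_k}$ are both close to $\mathbb E(\theta_k\mid z_k)=z_k+\nabla\log f(z_k)$.

For the first comparison we use the noise-splitting argument of [9, 14]. Since $\mathbb E(w\mid\theta,z)=L^{-1/2}(z-\theta)$,
$$
\mathbb E(\theta_k\mid z)-\mathbb E(\theta_k\mid z_k)=-\sqrt L\,\{\mathbb E(w_k\mid z)-\mathbb E(w_k\mid z_k)\}.
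$$
Clip each coordinate of $w$ at $\pm\sqrt{2L}$. The remainder has second moment at most $C/p$. Applying Pinsker's inequality to the clipped part gives
$$
\sum_k\mathbb E\|\mathbb E(\theta_k\mid z)-\mathbb E(\theta_k\mid z_k)\|^2\le CqL^2\sum_kI(z_k^\circ;z\mid z_k)+CL.
$$
With $\mathsf h$ denoting differential entropy,
$$
\sum_kI(z_k^\circ;z\mid z_k)\le\sum_k\mathsf h(z_k^\circ\mid z_k)-\mathsf h(z^\circ\mid z)=D(z^\circ)-D(z)\le\Delta.
$$

For the second comparison, let $u\ge0$ be a symmetric function on $\mathbb R^q$. The inequality of arithmetic and geometric means gives
$$
\mathbb E\prod_ku(z_k)=\prod_k\int uf_{\beta_{G_k}}\le\Big(\int uf\Big)^m. \tag{B.3}
$$
We also use the fact that $\mathbb E\max_\nu S_\nu\le\log|\mathcal N|$ whenever $\mathbb Ee^{S_\nu}\le1$ for all $\nu\in\mathcal N$. Write $g=\nu*\varphi$ and $\widehat g=\widehat\nu*\varphi$.

As in [1], first take $S_\nu=\frac12\sum_k\log(g/f)(z_k)+\frac m2H^2(f,g)$, which qualifies by (B.3). Since $\widehat g$ maximizes the likelihood, (B.2) yields $m\,\mathbb EH^2(f,\widehat g)\le2\Delta$.

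Next put $u_g=\|\nabla\log(g/f)\|^2/(4qL^2)\in[0,1]$ and take $S_\nu=\sum_ku_g(z_k)-2m\int u_gf$. This qualifies by (B.3) and the bound $e^x\le1+2x$ on $[0,1]$. With Lemma B.1 we obtain
$$
\mathbb E\sum_k\|\nabla\log(\widehat g/f)(z_k)\|^2\le4qL^2\Delta+CqL^8\{m\,\mathbb EH^2(f,\widehat g)+1\}\le CqL^8\Delta.\qquad∎
$$

**Lemma B.3.** *Let $M\le2L$, $N\ge1$ and $1/p\le\eta\le1$. Suppose that some density $Q$ on $\mathbb R^q$ satisfies*
$$
\int_{\{f_\theta>NQ\}}f_\theta\le\eta\qquad\text{for all }\theta\in[-M,M]^q. \tag{B.4}
$$
*Then $\Delta(m,q,M)\le CqL^2(N\eta^{-2}+m\sqrt\eta)$.*

*Proof.* Any two normal mixtures $g,g'$ with mixing laws on $[-M,M]^q$ satisfy $|\log(g/g')(x)|\le2M\|x\|_1+qM^2/2$. By the Cauchy–Schwarz inequality,
$$
\mathrm{KL}(g\|g')\le\int(g-g')_+\{1+|\log(g/g')|\}\le CqL^2\|g-g'\|_{L^1}^{1/2}. \tag{B.5}
$$
We now use Maurey's sampling method [16]. Let $f$ be the average of the $m$ densities $f_{\beta_{G_k}}$. Let $\bar f_u$ be the average of $u$ of them, drawn at random with or without replacement. Set each density to zero where it exceeds $NQ$. The average of these truncated densities has pointwise variance at most $NQf/u$. Hence
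$$
\mathbb E\|\bar f_u-f\|_{L^1}\le2\eta+\sqrt{N/u}\le3\eta\qquad\text{for }u\ge u_0=\lceil N/\eta^2\rceil. \tag{B.6}
$$

Under $P_\beta*\varphi$, condition on which vectors $\beta_{G_l}$ were assigned to the first $k-1$ groups. Then $z_k$ is independent of the earlier blocks, and its density is the average of the remaining $m-k+1$ densities. The chain rule, (B.5) and (B.6) give
$$
D(z)\le\sum_{u=1}^m\mathbb E\,\mathrm{KL}(\bar f_u\|f)\le CqL^2(u_0+m\sqrt\eta).
$$
Let $\mathcal N$ consist of the symmetrized empirical laws of $u_0$ points from a grid of mesh $\eta/q$ in $[-M,M]^q$. Then $\log|\mathcal N|\le Cu_0qL$. Rounding $\theta$ to the grid moves $f_\theta$ by at most $\eta$ in $L^1$. So by (B.6), some $\nu\in\mathcal N$ has $\|f-\nu*\varphi\|_{L^1}\le4\eta$. Now apply (B.5) and (B.1). ∎

For $\theta\in\mathbb R^q$, let $g_\theta(x)=q^{-1}\sum_i\varphi(x-\theta_i)$, a density on $\mathbb R$. We use the following result of Han and Niles-Weed [8, Corollary 1.3]: there is an absolute constant $C_0$ such that $1+\chi^2(f_\theta\|g_\theta^{\otimes q})\le C_0$ for all $q$ and all $\theta\in[-1,1]^q$. We extend it by partitioning, as in [9]. Sharper extensions are given in [14].

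**Lemma B.4.** *For $\theta\in[-M,M]^q$, we have $1+\chi^2(f_\theta\|g_\theta^{\otimes q})\le A(q,M):=\{C_0(q+1)\}^{\lceil M\rceil}$.*

*Proof.* Split $[-M,M]$ into $\lceil M\rceil$ bins of length at most $2$. Revealing the bin of each mean can only increase the divergence. Under sampling with replacement, the bin counts of $\theta$ are the most likely counts, so they have probability at least $(q+1)^{-\lceil M\rceil}$. Given these counts, the arrangement of bins is uniform under both laws. Given the arrangement, the bins are independent under both laws. After a translation, each bin contributes a factor of at most $C_0$. ∎

*Proof of Theorem 4.2.*

**Deriving an upper bound for large groups.** Treat a group of size $q\le p$ as $q$ singletons. Regret is monotone in $M$, so we may take $M=L$ in Lemma B.2. Use the cover that defines $\mathcal E(L,M')$. By (B.1), Lemma B.4 and case (ii) of Theorem 4.1,
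$$
\Delta(q,1,M')\le1+\mathcal E(L,M')+\log A(q,M')+qe^{-L}=O(L^{5/2}).
$$
So the regret on this group is at most $L^{11}$ for large $p$.

**Deriving an upper bound for small groups.** Return to the given $M$, and let $\ell=(1-\alpha)\ell_*$ and $q\le e^\ell$. Let $Q$ be the average of $(\nu*\varphi)^{\otimes q}$ over the cover that defines $\mathcal E(\ell,M')$. For $\theta\in[-M',M']^q$, choose $g=\nu*\varphi$ from the cover with $\chi^2(g_\theta\|g)\le e^{-\ell}$.

Under $f_\theta$, the ratio $f_\theta/g_\theta^{\otimes q}$ has mean at most $A(q,M')$. By the argument for (B.3), the ratio $g_\theta^{\otimes q}/g^{\otimes q}$ has mean at most $(1+e^{-\ell})^q\le e$. Two applications of Markov's inequality give (B.4), with $M'$ in place of $M$ and
$$
N=4e\,\eta^{-2}A(q,M')\,e^{\mathcal E(\ell,M')}\le\eta^{-2}p^{1-\alpha}.
$$
The last step holds for large $p$: by (4.2) and Theorem 4.1, $\log A(q,M')=O(M\ell_*)=o(L)$ and $\mathcal E(\ell,M')\le\{(1-\alpha)^{3/2}+o(1)\}L$.

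Take $\eta=p^{-\alpha/5}$. By Lemmas B.2 and B.3, the batch of all groups of size $q$ has regret at most $Cq^2L^{10}p^{1-\alpha/10}$. Since $e^\ell=p^{o(1)}$, the sum over $q\le e^\ell$ is at most $p^{1-\alpha/11}$. Together with (3.2), this proves the upper bound.

**Deriving the lower bound.** Put $\ell=(1+\alpha/2)\ell_*$. By Theorem 4.1 and (4.2), there are laws $F_1,\dots,F_p$ of the form (4.1) whose convolutions are $3e^{-\ell/2}$-separated. For each size $q>e^{(1+\alpha)\ell_*}$, let $m_q$ be the number of groups of that size and set $h_q=1/(32\sqrt q)$. Draw independent fair bits $\xi_{q,a}$, and let $\Pi_q$ be uniform on the laws
$$
F_a+\xi_{q,a}h_q(\delta_1-\delta_0),\qquad a=1,\dots,m_q.
$$
Smaller groups receive zero coefficients. Let $\mathbf a$ be the vector of indices drawn by the large groups; it is independent of $\xi$. Write $\mathsf e(\cdot)$ for the Bayes risk of estimating $\beta$ from the listed variables. Averaging over $\xi$ gives
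$$
\mathcal B(G,M)\ge\mathsf e(z)-\mathsf e(z,\xi).
$$

For given $(q,a)$, let $g_0,g_1$ be the densities of one observation under the two values of the bit. By (4.1), $|g_1/g_0-1|\le4h_q\le e^{-\ell/2}$. So perturbed laws with different indices remain $e^{-\ell/2}$-separated. By the Hellinger bound for likelihood ratio tests, maximum likelihood recovers $\mathbf a$ from $(z,\xi)$ with error probability at most $p^2\exp(-e^{\alpha\ell_*/2}/2)$. By (4.2) this is $O(p^{-2})$. Posterior means incur a loss of at most $4M^2p$, so
$$
\mathcal B(G,M)\ge\mathsf e(z,\mathbf a)-\mathsf e(z,\mathbf a,\xi)-o(1). \tag{B.7}
$$

Given $\mathbf a$, the problem splits into independent blocks, one for each pair $(q,a)$. Consider a block of $j$ groups, where $1\le j\le4$, and put $n=jq$. The posterior means of a coefficient under the two values of the bit differ by $u'$, where $u=\log(g_1/g_0)$. The block's contribution to (B.7) is therefore
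$$
\sum_{i=1}^n\frac12\int\frac{g_0^{\otimes n}g_1^{\otimes n}}{g_0^{\otimes n}+g_1^{\otimes n}}\,u'(x_i)^2\,dx\ \ge\ \frac n4\int\min\{g_0^{\otimes(n-1)},g_1^{\otimes(n-1)}\}\int(u')^2\min\{g_0,g_1\}.
$$
We have $n\,\mathrm{KL}(g_1\|g_0)\le16nh_q^2\le1/16$, so the first integral on the right is at least $1/2$ by Pinsker's inequality. Also $u(1/2)=0$ and $u(1)\ge\log\{1+(1-e^{-1/2})h_q\}$, while $\min\{g_0,g_1\}\ge c$ on $[1/2,1]$. So the second integral is at least $ch_q^2$, and the block contributes at least $cj$.

A given large group shares its pair $(q,a)$ with fewer than one other group on average. It therefore lies in a block of at most four groups with probability at least $3/4$. Thus $\mathcal B(G,M)\ge c\,m_G(1+\alpha)-o(1)$. The last term can be absorbed when $m_G(1+\alpha)\ge1$, and otherwise there is nothing to prove. ∎

## Appendix C. Proof of Theorem 4.3

**Treating a single group.** We show that one group of size $q$ has regret $o(q)$ as $M/q\to0$. This includes the claim about $G^0$.

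For a finitely supported prior $P$, let $e_P(t)$ be the Bayes risk at noise variance $1/t$. Let $e_{P,Q}(t)$ be the risk, under $P$, of the Bayes rule of another such prior $Q$. We use Verdú's identity [21],
$$
\int_0^T\{e_{P,Q}(t)-e_P(t)\}\,dt=2\,\mathrm{KL}(P*\varphi_{1/T}\|Q*\varphi_{1/T}). \tag{C.1}
$$
We also use the fact [7] that for a scalar prior $F$, the derivative $-e_F'(t)$ is the mean square of the posterior variance. By Jensen's inequality this is at most $3/t^2$, the fourth moment of the noise.

Let $P=P_\beta$, and let $F$ be the empirical law of $\beta$. Round $\beta$ to a grid of mesh $\sqrt{M/q}$, and define $P'$ and $F'$ from the rounded vector. The grid has $B=O(\sqrt{Mq})$ points, so the number $N$ of rounded orbits is at most $\binom{q+B}B=e^{o(q)}$. Let $\bar P$ be the average of their orbit priors. Then $P'\le N\bar P$. Also $P'\le N(F')^{\otimes q}$, because $F'$ is the most likely empirical law of a sample from $F'$.

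Take $T=2$ in (C.1). By convexity, the divergence with $Q=P'$ is at most $M$. With $Q=\bar P$ or $Q=(F')^{\otimes q}$ it is therefore at most $d=\log N+M=o(q)$. By (B.1), the same bound holds for $Q=F^{\otimes q}$.

Fix $\tau\in(0,1/2)$. Draw $t$ uniformly from $[1-\tau,1]$, add noise of variance $1/t-1$ to the data, and apply the Bayes rule of $\bar P$. Then average over this randomization. The resulting rule is equivariant, and by (C.1) its risk is at most
$$
e_P(1-\tau)+2d/\tau\le q\,e_F(1-\tau)+2d/\tau.
$$
Since $e_{P,F^{\otimes q}}=q\,e_F$, integrating over $[1,1+\tau]$ in (C.1) gives
$$
e_P(1)\ge q\,e_F(1+\tau)-2d/\tau.
$$
The oracle risk is $e_P(1)$, so the regret is at most $C\tau q+4d/\tau$. Taking $\tau=\sqrt{d/q}$ makes this $o(q)$.

**Proving sufficiency.** Let $M=o(L)$. By the preceding step, groups with more than $\sqrt{ML}$ members contribute $o(p)$ in total.

For $q\le\sqrt{ML}$, round $\theta\in[-M',M']^q$ toward zero to an integer vector $\theta'$. By convexity, $\int f_\theta^2/f_{\theta'}\le e^q$. There are at most $2^{q+2M'}$ distinct densities $f_{\theta'}$. Their average satisfies (B.4), for $M'$, with $N=e^q2^{q+2M'}/\eta=p^{o(1)}/\eta$. With $\eta=p^{-1/5}$, Lemmas B.2 and B.3 bound the total regret over these sizes by $p^{9/10+o(1)}$. Now apply (3.2).

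**Proving necessity.** Suppose that $M\ge aL$ along a subsequence, for some fixed $a>0$. Let $r$ be a large integer depending only on $a$, and put
$$
d=1+8\sqrt{\log r},\qquad B=\lfloor aL/d\rfloor,\qquad q=rB,\qquad m=\lfloor p/q\rfloor.
$$
Use $m$ groups of size $q$, and put any remaining covariates in one group with zero coefficients. For each $b=0,\dots,B-1$, group $k$ has $r$ coefficients in fixed positions equal to $db+u_{kb}$. The $u_{kb}$ are independent and uniform on $[0,1]$. All coefficients lie in $[0,M]$.

The data carry at most $\frac12\log(1+r/12)$ nats of information about $u_{kb}$. By the maximum entropy property of the normal law, the Bayes risk for $u_{kb}$ is at least $\{2\pi e(1+r/12)\}^{-1}$. This exceeds $1/(2r)$ for large $r$. So every estimator has average risk at least $mB/2$.

The oracle can replace each $z_{G_k}$ by the nearest point of the set $\mathcal C$ of all permutations of $\beta_{G_1},\dots,\beta_{G_m}$, and return zero on the remaining group. Ties have probability zero, and this rule is $G$-equivariant. Fix $k$, write $\theta=\beta_{G_k}$, and let $\widehat\theta$ be the chosen point. A point $v\in\mathcal C$ is chosen with probability at most $e^{-\|v-\theta\|^2/8}$. Hence
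$$
\mathbb E\,e^{\|\widehat\theta-\theta\|^2/16}\le\mathbb E\sum_{v\in\mathcal C}e^{-\|v-\theta\|^2/32}\,e^{-\|v-\theta\|^2/32}.
$$

A point $v$ is specified by a group $l$ and by an assignment $j\mapsto b(j)$ that uses each value $r$ times. If $b_0$ is the assignment of $\theta$, then $|v_j-\theta_j|\ge(d-1)|b(j)-b_0(j)|$. So the first exponential is at most $\prod_jr^{-2(b(j)-b_0(j))^2}$. This bound does not depend on the variables $u$, and its sum over assignments is at most $(1+3/r^2)^q$.

For $l=k$ we bound the second exponential by one. For $l\ne k$, its expectation over $(u_{lb})_b$ is at most $(32\pi/r)^{B/2}$. Since $(\log r)/d\to\infty$ as $r\to\infty$, we can choose $r$ so that this is at most $1/p$ for large $p$. Jensen's inequality now gives
$$
\mathbb E\|\widehat\theta-\theta\|^2\le16\log\{2(1+3/r^2)^q\}\le48B/r+16\log2\le B/4
$$
for large $r$ and $p$. The average regret of every estimator is thus at least $mB/4\ge p/(8r)$, which is not $o(p)$. ∎

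## References

[1] A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37, 1991.

[2] T. T. Cai, A. R. Zhang and Y. Zhou. Sparse group lasso: optimal sample complexity, convergence rate, and statistical inference. *IEEE Trans. Inform. Theory* 68, 2022.

[3] P. Constantin and C. Foias. Global Lyapunov exponents, Kaplan–Yorke formulas and the dimension of the attractors for 2D Navier–Stokes equations. *Comm. Pure Appl. Math.* 38, 1985.

[4] R. DeVore, G. Petrova and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.* 37, 2013.

[5] S. Ghosal and A. W. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29, 2001.

[6] E. Greenshtein and Y. Ritov. Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes Monogr. Ser.* 57, 2009.

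[7] D. Guo, Y. Wu, S. Shamai and S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inform. Theory* 57, 2011.

[8] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, version of September 2024.

[9] Y. Han, J. Niles-Weed, Y. Shen and Y. Wu. Besting Good–Turing: optimality of non-parametric maximum likelihood for distribution estimation. Preprint, 2025.

[10] J. F. Hannan and H. Robbins. Asymptotic solutions of the compound decision problem for two completely specified distributions. *Ann. Math. Statist.* 26, 1955.

[11] N. Ignatiadis and S. Kankanala. Compound decisions and empirical Bayes via Bayesian nonparametrics. arXiv:2602.20115.

[12] W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37, 2009.

[13] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.

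[14] Y. Liang and Y. Han. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.

[15] Y. Ma, Y. Wu and P. Yang. On the best approximation by finite Gaussian mixtures. *IEEE Trans. Inform. Theory*, 2025.

[16] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[17] Y. Polyanskiy and Y. Wu. Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

[18] A. Ritchie, R. A. Vandermeulen and C. Scott. Consistent estimation of identifiable nonparametric mixture models from grouped observations. arXiv:2006.07459.

[19] A. Rodríguez, D. B. Dunson and A. E. Gelfand. The nested Dirichlet process. *J. Amer. Statist. Assoc.* 103, 2008.

[20] S. Saha and A. Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* 48, 2020.

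[21] S. Verdú. Mismatched estimation and relative entropy. *IEEE Trans. Inform. Theory* 56, 2010.

[22] B. Wu, E. N. Weinstein and D. M. Blei. Bayesian empirical Bayes: simultaneous inference from probabilistic symmetries. arXiv:2512.16239.

[23] T.-J. Yen and Y.-M. Yen. Grouped variable selection via nested spike and slab priors. arXiv:1106.5837.

[24] Y. Zhang, Z. Li, S. Liu and J. Yin. A minimax optimal approach to high-dimensional double sparse linear regression. arXiv:2305.04182.
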